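# Oblivious Direct Search Beats Elitist Step-Size Control on Rugged Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jägersküpper showed that direct search with log-uniform step lengths, and no step-size control, minimizes the SPHERE function to accuracy $\varepsilon$ in $O(L^2)$ expected steps, where $L=\ln(1/\varepsilon)$ and the dimension is fixed. He suggested that obliviousness should pay off on multimodal functions. We study this question on $[0,1]^N$ for an arbitrary $H$-Hölder function perturbed by a fractional Brownian field of index $H\in(0,1)$, with $N$ and $H$ fixed and $\varepsilon\to0$.

We let each sample be followed by an oblivious, non-elitist "dive" of constant expected cost. The resulting method uses only comparisons, stores a constant number of points, and does not know $H$. It locates the *global* minimizer in $O(L^2)$ expected evaluations, as on SPHERE, and in $L^{1+o(1)}$ if the lengths follow a predetermined sweep.

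In contrast, an elitist one-point search with isotropic Gaussian steps needs $\Omega(\varepsilon^{-(N-H)})$ evaluations in expectation, whatever rule controls its step size. On typical landscapes it needs order $L^{N/H}$, and this exponent is sharp. The 1/5-rule needs $\varepsilon^{-\Omega(1)}$ random restarts on typical landscapes.

## 1 Introduction

We consider the minimization of a function $f$ that can only be accessed through evaluations. An *elitist search* keeps one point. In iteration $i$ it draws a displacement $m^{[i]}$ from a distribution $D^{[i]}$, evaluates the sample $x^{[i-1]}+m^{[i]}$, and moves there if and only if the sample is not worse than $x^{[i-1]}$. Usually $D^{[i]}$ is Gaussian, and a step-size control adapts its variance.

Oblivious randomized direct search (ORDS) [1] has no such control. Its displacement has a uniformly random direction and a length with density $1/(\ell\ln(b/a))$ on $[a,b]$. On SPHERE, the squared distance from a point of $[0,1]^N$, it reaches accuracy $\varepsilon$ in $O(N\ln^2(N/\varepsilon))$ expected steps. This is a logarithmic factor slower than perfect control.

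The reason offered in [1] for accepting this loss concerns multimodal functions. A controlled step size shrinks as the search settles into a local optimum, whereas oblivious steps keep probing every scale and may act as implicit restarts. This was left as a hypothesis.

To test it we need functions that are rugged on every scale. Let $S:=[0,1]^N$ and $0<H<1$. Let $X$ be the fractional Brownian field on $\mathbb R^N$, that is, the continuous centered Gaussian field with $X(0)=0$ and $\mathrm E(X(x)-X(y))^2=|x-y|^{2H}$. A **rugged landscape** is

$$f:=g+X\ \text{ on } S,\qquad f:=+\infty\ \text{ outside } S,$$

where $g$ is any fixed function with $|g(x)-g(y)|\le\Gamma|x-y|^H$. After rescaling, this covers every Lipschitz function plus an arbitrarily small positive multiple of $X$. The landscape is drawn once, and evaluations are exact.

Almost surely $f$ has a unique minimizer $x^*$ [17, Lemma 2.6]. Put $f^*:=f(x^*)$. The initial point lies in $S$ and is independent of $X$. The *runtime* $T$ is the number of further evaluations until the best point found is within distance $\varepsilon$ of $x^*$. Probabilities refer to both the landscape and the search. We write $L:=\ln(1/\varepsilon)$. Unlike in [1], asymptotics are for $\varepsilon\to0$, and constants may depend on $N,H,\Gamma$.

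**Question:** Can an oblivious search find the global minimizer of a rugged landscape as fast as ORDS minimizes SPHERE? Can step-size control do so?

We prove the following.

- **Oblivious search can** (Theorem 4). Following each ORDS sample by a short oblivious dive gives $\mathrm E[T]=O(L^2)$. A predetermined sweep through the step lengths gives $\mathrm E[T]\le L^{1+o(1)}$.
- **Elitist step-size control cannot** (Theorem 8). Suppose each $D^{[i]}$ has a density that is $O(|m|^{-N})$, uniformly in $i$, but is otherwise chosen freely from the history. Then $\mathrm E[T]=\Omega(\varepsilon^{-(N-H)})$. Even a constant success probability needs $\Omega(L^{N/H})$ evaluations, which is optimal up to powers of $\ln L$.
- **Restarts do not rescue the classical control** (Theorem 10). Under a multiplicative success rule, such as the 1/5-rule, a constant success probability needs $\varepsilon^{-\Omega(1)}$ runs from uniformly random points.

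The second result also applies to plain ORDS. So long steps alone do not give a polylogarithmic expected runtime. It suffices, however, to pursue a long step briefly before judging it.

## 2 Related Work

Log-uniform step lengths were proposed by Rowe and Hidović [2]. Dietzfelbinger, Rowe, Wegener and Woelfel [3] proved them optimal for blind search on the integers. Golovin et al. [4] analyze a search over geometrically spaced radii on monotone transformations of smooth, strongly convex functions. These runtime results, like the linear convergence of the 1/5-rule in [5], concern unimodal functions. Glasmachers [6] studies convergence of the (1+1) evolution strategy to critical points, and its failure. Lemma 9 borrows his use of the volume of a sublevel set as a measure of progress.

Sorkin [7] used fractal landscapes to analyze simulated annealing. For Brownian motion ($N=1$, $H=1/2$), Calvin, Hefter and Herzwurm [8] obtained a superpolynomial convergence rate. The closest earlier result known to us is that of Grill, Valko and Munos [9], who optimize Brownian motion with $O(L^2)$ expected evaluations. Their method uses function values and the law of the process, and it stores a partition of the interval. It also stops with a guarantee at confidence $1-\varepsilon$, which ours does not. The tree searches of [10, 11] need no smoothness parameter, but they store a growing tree, and their guarantees assume a bound on the number of near-optimal cells.

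Our dives combine three known ideas: perturbing and descending before comparing, as in basin hopping [12]; hedging over run lengths [13]; and allowing a few departures from the greedy choice [14]. Lemma 2 is a multi-scale relative of the winner-gap bounds of smoothed analysis [15]. Mönch [16] studies the local structure of rough one-parameter fractional Brownian motion at its maximum. We need estimates in every dimension and with a Hölder trend, and prove them below.

## 3 The Landscape Near its Optimum

Throughout, $c,C>0$ denote constants that may change from line to line, $B(x,r)$ is a closed ball, and $r_k:=\sqrt N\,2^{-k}$. All our algorithms use only differences of $f$-values, so we identify functions that differ by a constant.

We use the following standard facts [20]. The spectral representation of $X$ assigns to each $h\in C_c^\infty(\mathbb R^N)$, linearly, a centered variable $W(h)$ that is jointly Gaussian with $X$ and satisfies

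$$\mathrm{Cov}(W(h),X(y)-X(x))=h(y)-h(x),\qquad \mathrm{Var}\,W(h)=c_{N,H}\int|\hat h(\xi)|^2|\xi|^{N+2H}d\xi .$$

For a measurable set $F$ of landscapes, the Cameron–Martin formula reads

$$\mathrm P\{f\in F+h\}=\mathrm E\big[\mathbb 1_F\,e^{-W(h)-\mathrm{Var}\,W(h)/2}\big].\tag{1}$$

It remains valid if $F$ also depends on the random seed of an algorithm. Adding $h$ to $f$ changes $W(h')$ by $\mathrm{Cov}(W(h),W(h'))$.

For $\varphi\in C_c^\infty$ put $\varphi_{z,r}:=r^H\varphi((\cdot-z)/r)$. The variance of $W(\varphi_{z,r})$ does not depend on $z$ or $r$. For $r'\le r$, the Fourier formula bounds $|\mathrm{Cov}(W(\varphi_{z,r}),W(\varphi_{z,r'}))|$ by $C(r'/r)^{N+H}$. Hence

$$\mathrm{Var}\,W\Big(\sum_k a_k\varphi_{z,r_k}\Big)\le C\sum_k a_k^2.\tag{2}$$

The covariance of two increments from a common point is $\frac12(|v|^{2H}+|w|^{2H}-|v-w|^{2H})$. With $H_0:=\min\{H,1-H\}$ and $0<|w|\le|v|$, this gives

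$$|\mathrm{Cov}(X(x+v)-X(x),\,X(x+w)-X(x))|\le C|v|^H|w|^H(|w|/|v|)^{H_0}.\tag{3}$$

Finally, we use Hargé's inequality [18]. If $V$ is a Gaussian vector, $\mathcal C$ a convex set with $\mathrm P\{V\in\mathcal C\}>0$, and $\Phi$ a convex function, then

$$\mathrm E\big[\Phi(V-\mathrm E[V\mid V\in\mathcal C])\,\big|\,V\in\mathcal C\big]\le\mathrm E\,\Phi(V-\mathrm EV).\tag{4}$$

Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $\{0.9\le|y|\le2.1\}$ and is supported in $\{1/2<|y|<3\}$. Let $\mathcal Z_r$ be the lattice $\frac r{10\sqrt N}\mathbb Z^N$. Let $z_r$ be its point nearest to $x^*$, with ties broken by a fixed rule, so that $|z_r-x^*|\le r/20$. With $y$ ranging over $S$ and $\min\emptyset=\infty$, define

$$\omega(r):=\max_{|y-x^*|\le r}f(y)-f^*,\qquad G(r):=\min_{|y-x^*|\ge r}f(y)-f^*,$$

$$\gamma(r):=r^{-H}\Big(\min_{r\le|y-x^*|\le2r}f(y)-f^*\Big),\qquad \Xi_r^\varphi:=\frac{\omega(r)}{r^H}+\max_{z\in\mathcal Z_r,\ |z-x^*|<r}|W(\varphi_{z,r})|.$$

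A union bound over the possible positions of $x^*$ would only give $\Xi_r^\varphi=O(\sqrt{\ln(1/r)})$. We need a bound that is uniform in the scale.

**Proposition 1.** *For every $\varphi\in C_c^\infty$ and $\theta>0$ we have $\sup_{r>0}\mathrm E\exp(\theta\,\Xi_r^\varphi)<\infty$.*

*Proof.* Fix a finite set $P\subset S$ and $x\in P$. Let $Y(y):=f(y)-f(x)$ for $y\in P\setminus\{x\}$. The covariance matrix $\Sigma$ of $Y$ is nonsingular, as one sees by testing against $W(h)$ for small bumps $h$.

Write $\mathrm P_x,\mathrm E_x$ for conditioning on the convex event $\{Y\ge0\}$ that $x$ minimizes $f$ on $P$. Let $\mu:=\mathrm E_xY$, and let $\nu(y)\ge0$ be the density of $Y(y)$ at $0+$ under $\mathrm P_x$. Integrating the gradient of the Gaussian density over the orthant gives

$$\mu(y)=g(y)-g(x)+(\Sigma\nu)(y).\tag{5}$$

Regard $\nu$ as a measure. Put $A_k:=\{y\in P: r_k<|y-x|\le2r_k\}$ and $n_k:=r_k^H\nu(A_k)$. The main task is to show that $n_k\le C$.

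*Step 1: $\nu$ is small where $\mu$ is large.* By (4) and scaling, $\mathrm E_x\max_{A_k}|Y-\mu|\le e_k:=Cr_k^H$. For $w\ge4e_k$ let $U_w:=\{y\in A_k:\mu(y)>w\}$.

The function $\tau\mapsto\mathrm P_x\{\min_{U_w}Y\ge\tau\}$ is log-concave, because marginals of log-concave functions are log-concave [19]. At $0$ it has value $1$ and right derivative $-\nu(U_w)$. Together with Markov's inequality this yields

$$e^{-\nu(U_w)w/2}\ \ge\ \mathrm P_x\{\min_{U_w}Y\ge w/2\}\ \ge\ 1-2e_k/w\ \ge\ e^{-4e_k/w}.$$

Thus $\nu(U_w)\le8e_k/w^2$, and integrating over $w$ gives $\sum_{y\in A_k}\mu(y)\nu(y)\le4e_k\nu(A_k)+2$.

Let $v_k:=\sum_{y\in A_k}\nu(y)(X(y)-X(x))$ and $a_{kl}:=\mathrm{Cov}(v_k,v_l)$. By (5), the Hölder condition on $g$, and (3),

$$\sum_l a_{kl}\le Cn_k+2,\qquad |a_{kl}|\le C\,n_kn_l\,2^{-H_0|k-l|}.\tag{6}$$

*Step 2: localizing to one scale.* Fix $j$. Let $w_k:=2^{-\eta|k-j|}$ with $0<\eta\le H_0/2$, and put $Q:=\sum_kw_k^2n_k^2$. By symmetry of $(a_{kl})$,

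$$\sum_{k,l}w_k^2a_{kl}=\mathrm{Var}\Big(\sum_kw_kv_k\Big)+\frac12\sum_{k,l}(w_k-w_l)^2a_{kl}.\tag{7}$$

The function $h:=\sum_kw_kn_k\psi_{x,r_k}$ is nonnegative and vanishes at $x$. Hence $\mathrm{Cov}(W(h),\sum_k w_kv_k)\ge Q$, whereas $\mathrm{Var}\,W(h)\le CQ$ by (2). By Cauchy–Schwarz, the variance in (7) is at least $cQ$.

Since $(w_k-w_l)^2\le\eta^2|k-l|^22^{\eta|k-l|}w_kw_l$, the last term of (7) is at most $C\eta^2Q$ in absolute value. Fix $\eta$ so small that this is at most $cQ/2$. Then (6) gives

$$cQ/2\le\sum_kw_k^2(Cn_k+2)\le C\sqrt Q+C .$$

Therefore $n_j^2\le Q\le C$.

*Step 3: conclusion.* Now (3) and (5) give $\mu(y)\le C|y-x|^H$. Regressing $W(\varphi_{z,r})$ on $Y$ gives

$$|\mathrm E_xW(\varphi_{z,r})|=\Big|\sum_y\nu(y)\big(\varphi_{z,r}(y)-\varphi_{z,r}(x)\big)\Big|\le C\sum_k\Big(\frac r{r_k}\Big)^H\min\Big\{1,\frac{r_k}r\Big\}\le C .$$

Apply (4) to the vector formed by $Y$ and the boundedly many $W(\varphi_{z,r})$ with $z\in\mathcal Z_r$ and $|z-x|<r$. By scaling and Fernique's theorem [20], the analogue of $\Xi_r^\varphi$ on $P$ has an exponential moment of order $\theta$ under $\mathrm P_x$ that is bounded uniformly in $P,x,r$.

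Average over $x$ and let $P$ increase to a dense subset of $S$. The minimizers on $P$ converge to $x^*$, and Fatou's lemma completes the proof. ∎

Next we show that near-ties with the optimum are rare, and that near-ties on several scales are correspondingly rarer.

**Lemma 2.** *(a) If $\rho_{i+1}\le\rho_i/8$ for $1\le i<q$, then*
$$\mathrm P\{\gamma(\rho_i)\le\delta_i\text{ for all }i\le q\}\le C_q\,\delta_1\cdots\delta_q .$$

*(b) We have $\mathrm P\{G(r)\le\delta r^H\}\le C\delta$. For $\rho\le0.4r$ and $A>0$, we have $\mathrm P\{G(r)\le\delta r^H,\ \Xi_\rho^\varphi>A\}\le C_\varphi\,\delta\,e^{-A}$.*

*Proof.* (a) Fix lattice points $z_i\in\mathcal Z_{\rho_i}$. For $\tau\in[0,1]^q$ let $F_\tau$ be the event that $z_{\rho_i}=z_i$ and $\gamma(\rho_i)\in[\tau_i,\tau_i+\delta_i]$ for all $i$. Let $h_\tau:=\sum_i\tau_i\psi_{z_i,\rho_i}$.

On $F_0$, adding $h_\tau$ preserves the minimizer and increases each $\gamma(\rho_i)$ by exactly $\tau_i$. So $F_0\subseteq F_\tau-h_\tau$, and (1) gives

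$$\mathrm P(F_0)\le\mathrm E\Big[\mathbb 1_{F_\tau}\exp\sum_i\Xi^\psi_{\rho_i}\Big].$$

Sum over the lattice points and integrate over $\tau$. For a given landscape, the contributing $\tau$ have volume at most $\delta_1\cdots\delta_q$. Hölder's inequality and Proposition 1 now give (a).

(b) Sum the case $q=1$ over the radii $2^jr$, $j\ge0$, with thresholds $2^{-jH}\delta$. For the joint bound, note that the shifts used leave $\omega(\rho)$ unchanged and change $\Xi^\varphi_\rho$ by at most $C$. We may therefore insert the indicator of $\{\Xi^\varphi_\rho>A-C\}$ into the expectation above, and bound it by $\exp(\Xi^\varphi_\rho-A+C)$. ∎

## 4 "Oblivious Diving Search" and its Analysis

Suppose the search sits at the bottom of a well, and a slightly deeper well lies at distance $r$. A step of length about $r$ often enters the deeper well, but it is rejected unless it lands almost at the bottom. So we descend from the sample before comparing.

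> **ODS (Oblivious Diving Search).** One iteration with length $\ell$, from the current point $x$:
>
> 1. Evaluate $y_0:=x+\ell U$, where $U$ is uniform on the unit sphere.
> 2. Draw $s\in\{1,2,\dots\}$ with probability $3\cdot4^{-s}$.
> 3. For $i=1,\dots,s^2$: let $\lambda:=1$ with probability $1/s$, and $\lambda:=2^s$ otherwise. Evaluate $\lambda$ independent uniform points of $B(y_{i-1},2^{3-i}\ell)$. Let $y_i$ be the best of them, even if it is worse than $y_{i-1}$.
> 4. Replace $x$ by the best of $x$ and the points just evaluated.
>
> $\mathrm{ODS}_{[a,b]}$ draws the lengths independently with density $1/(\ell\ln(b/a))$ on $[a,b]$.
>
> *Sweeping ODS* runs in phases $n=1,2,\dots$. Phase $n$ goes through the lengths $r_0,r_1,\dots$ that exceed $\varepsilon$ and performs $2^n$ iterations with each.

All displacements can be drawn before the search begins. The method only compares $f$-values and stores a constant number of points. The expected cost of an iteration is at most $1+3\sum_s s^22^{-s}=19$ evaluations.

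On SPHERE, an iteration of $\mathrm{ODS}_{[a,b]}$ gains at least as much as the ORDS step in Instruction 1. So the one-step analysis of [1] applies, and the bound $O(N\ln^2(N/\varepsilon))$ is retained, including its dependence on $N$.

Say that scale $k$ is *settled* if $f(x)-f^*<G(r_k)$. From then on, the current point stays within $r_k$ of $x^*$. Scale $0$ counts as settled from the start.

**Lemma 3.** *For each $p\ge1$ there are random variables $Z_k\ge1$, determined by $f$, with $\sup_{k\ge0}\mathrm E[Z_k^p]<\infty$ and the following property. Given $f$, an iteration with $|x-x^*|\le r_k\le\ell\le2r_k$ settles scale $k+1$ with probability at least $1/Z_k$.*

*Proof.* Let $q$ be a large integer, and consider $s\ge s_0(q)$ with $s_0(q)$ large. In particular $s^2\ge qs+2$.

Call an index $j$ *clear* if $f(y)-f^*>\omega(2^{-s/(2N)}r_j)$ whenever $r_j\le|y-x^*|\le16r_j$. Call $s$ *good* if

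- (i) $\omega(r_{k+qs})<G(r_{k+1})$, and
- (ii) fewer than $12q$ of the indices $k,\dots,k+qs+1$ are not clear.

*A dive with a good $s$ has a fair chance.* Put $\ell_i:=2^{1-i}\ell$, so that $|y_0-x^*|\le\ell_0$. Call generation $i$ *on track* if $y_i\in S\cap B(x^*,\ell_i)$.

Suppose $|y_{i-1}-x^*|\le\ell_{i-1}$ and let $j:=k+i-1$. Then $r_j\le\ell_i\le2r_j$. The sampling ball has radius $4\ell_i$, contains $B(x^*,\ell_i)$, and is contained in $B(x^*,16r_j)$. Note that $S\cap B(x^*,\rho)$ has volume at least $c\rho^N$ for $\rho\le2\sqrt N$.

Whatever the landscape, the choice $\lambda=1$ puts generation $i$ on track with overall probability at least $c/s$.

If $\lambda=2^s$, some sample falls into $S\cap B(x^*,2^{-s/(2N)}r_j)$ with probability at least $1-\exp(-c2^{s/2})\ge1-1/s$. If $j$ is clear, the best sample is then within $r_j$ of $x^*$. So for clear $j$, generation $i$ is on track with probability at least $1-2/s$.

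If generation $qs+2$ is on track, its point is within $r_{k+qs}$ of $x^*$, and (i) shows that scale $k+1$ is settled. For a good $s$, the iteration thus succeeds with probability at least

$$3\cdot4^{-s}\,(1-2/s)^{qs+2}\,(c/s)^{12q}\ \ge\ c_q5^{-s}.$$

*Large $s$ are almost always good.* Compare both sides of (i) with $2^{-qsH/2}r_k^H$. By Proposition 1 and Lemma 2(b), condition (i) fails with probability at most $C2^{-qsH/2}$.

Let $\delta:=2^{-sH/(4N)}$. If $j$ is not clear, then either $\omega(2^{-s/(2N)}r_j)>\delta r_j^H$, which has probability at most $Ce^{-1/\delta}$, or $\gamma(r_{j'})\le\delta$ for some $j'\in\{j-3,\dots,j\}$. Any $12q$ indices of the second kind yield $3q$ different $j'$. Among these, $q$ are pairwise at least $3$ apart. By Lemma 2(a), condition (ii) fails with probability at most

$$C(qs+2)e^{-1/\delta}+C_q(qs+5)^q\delta^q .$$

Altogether, $s$ fails to be good with probability at most $C_q2^{-qsH/(5N)}$.

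Let $s_k$ be the least good $s$ and put $Z_k:=5^{s_k}/c_q$. Its $p$-th moment is bounded uniformly in $k$ once $2^{qH/(5N)}>5^p$. ∎

**Theorem 4.** *Consider a rugged landscape, with $N,H,\Gamma$ fixed and $\varepsilon\le1/2$.*

*(a) If $a\le\varepsilon$ and $b\ge2\sqrt N$, then $\mathrm{ODS}_{[a,b]}$ has $\mathrm E[T]=O(L\ln(b/a))$. For the choice $a=0.1\varepsilon/\sqrt{N+1}$, $b=2\sqrt{N+1}$ of [1], this is $O(L^2)$.*

*(b) Sweeping ODS has $\mathrm E[T]=O(L^{1+\eta})$ for every $\eta>0$.*

*Both bounds also hold for the time after which the best point stays within $\varepsilon$ of $x^*$ forever.*

*Proof.* Let $k_\varepsilon=O(L)$ be the least $k$ with $r_k\le\varepsilon$. It suffices to settle scale $k_\varepsilon$. By Wald's equation, we may count iterations instead of evaluations.

(a) For $k<k_\varepsilon$, the length falls into $[r_k,2r_k]$ with probability $\ln2/\ln(b/a)$. Given $f$, the expected number of iterations is therefore at most $\log_2(b/a)\sum_{k<k_\varepsilon}Z_k$. Take expectations.

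(b) Let $Z:=\max_{k<k_\varepsilon}Z_k$, so that $\mathrm E[Z]\le C_pk_\varepsilon^{1/p}$. Given $f$ and the past, phase $n$ fails with probability at most $k_\varepsilon e^{-2^n/Z}$. This is at most $1/4$ once $2^n\ge Z\ln(4k_\varepsilon)$. Since the phase lengths double, the expected number of iterations is $O(k_\varepsilon\ln(4k_\varepsilon)\,\mathrm E[Z])$. Choose $p>1/\eta$. ∎

## 5 The Limits of Elitist Step-Size Control

Call an elitist search **$\Lambda$-spread** if every $D^{[i]}$ has a density bounded by $\Lambda|m|^{-N}$. Apart from this, $D^{[i]}$ may depend arbitrarily on all previous samples, on the differences of their $f$-values, and on $g$, $H$ and $\varepsilon$.

Every radially non-increasing density satisfies the bound with $\Lambda=1/\mathrm{vol}\,B(0,1)$. So isotropic Gaussian or Cauchy steps are covered under every step-size control. ORDS with $b\ge2a$ and Gaussians of bounded condition number are covered as well.

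Fix a $\Lambda$-spread search and an integer budget $t\ge1$. Constants may now depend on $\Lambda$. For radii $\varepsilon\le\rho<r$ write

$$u:=\rho^H,\qquad\delta:=(\rho/r)^H .$$

Call $r$ a *trap* if $G(r)\le u=\delta r^H$. We show that a search with $t\ll(r/\rho)^N$ cannot move between the bottoms of the two competing wells, and that it cannot tell in advance which is deeper.

Call a point *$A$-low* if its value is at most $f^*+Au$. For $A,K\ge1$ with $K\rho\le r/8$, let $E(r,A,K)$ be the event that $G(r)\le Au$ and at least one of the following holds:

1. some $A$-low point has its distance from $x^*$ in $[K\rho,r/4]\cup[Kr,\infty)$;
2. one of the first $t$ samples falls into $B(x^*,K\rho)$ by a displacement of length at least $r/8$;
3. $\omega(\varepsilon)>u$.

**Lemma 5.** *We have*
$$\mathrm P(E(r,A,K))\le CA\delta\,\Big(AK^{-H}+K^Nt(\rho/r)^N+e^{-(\rho/\varepsilon)^H}\Big).$$
*Suppose that $G(r)\le Au$ and that $E(r,A,K)$ does not occur. If $x^{[i]}$ is $A$-low and $|x^{[i]}-x^*|\ge K\rho$, then $r/4<|x^{[j]}-x^*|<Kr$ for $i\le j\le t$.*

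*Proof.* For the first interval in Item 1, apply Lemma 2(a) to the pairs $\rho_1=2^jr$ and $\rho_2=2^{-j'}r/8\ge K\rho/2$, and sum over $j,j'\ge0$. The second interval and Item 3 are covered by Lemma 2(b).

Given $f$, each step realizes Item 2 with probability at most $C(K\rho/r)^N$. Multiply by $t$ and by $\mathrm P\{G(r)\le Au\}\le CA\delta$.

For the last claim, all iterates from $x^{[i]}$ on are $A$-low. Item 1 excludes the intermediate and the large distances, and Item 2 excludes a jump to a distance below $K\rho$. ∎

**Lemma 6.** *For every $\eta>0$ there are $c_\eta,C_\eta,K_\eta>0$ such that, if $t\le c_\eta(r/\rho)^N$ and $\varepsilon\le c_\eta\rho$, then*
$$\mathrm P\{r\text{ is a trap},\ T\le t\}\le\eta\delta+C_\eta\,\mathrm P\{T>t,\ r/16<|x^{[t]}-x^*|<K_\eta r\}.$$

*Proof.* We turn successful runs into failures by raising the bottom of the optimal well. We decrease $c_\eta$ whenever necessary. Since $t\ge1$, this also makes $\rho/r$ as small as we like.

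Fix a smooth $\varphi$ with values in $[0,1]$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,0.9)$. By Lemmas 5 and 2(b), we can choose constants in the following order so that each listed event has probability at most $\eta\delta/4$:

- $K_1$, for $E(r,1,K_1)$. Put $\rho':=4K_1\rho$.
- $A_0$, for $\{G(r)\le u,\ \Xi^\varphi_{\rho'}>A_0\}$. Put $A:=A_0(4K_1)^H+2$.
- $K_2\ge4K_1$, for $E(r,A+1,K_2)$.

For $z\in\mathcal Z_{\rho'}$ let $F_z$ be the event that $r$ is a trap, $T\le t$, $z_{\rho'}=z$, and none of these three events occurs. Let $h_z:=2u\,\varphi((\cdot-z)/\rho')$. On $F_z$ we have $|W(h_z)|\le2A_0$, so (1) gives

$$\mathrm P(F_z)\le e^{2A_0+C}\,\mathrm P(F_z+h_z).\tag{8}$$

Consider an outcome in $F_z$, and put $f':=f+h_z$. The bump equals $2u$ on $B(x^*,K_1\rho)$ and vanishes outside $B(x^*,\rho')$. Since $r$ is a trap, $f^*\le\min f'\le f^*+u$. The minimizer $x'$ of $f'$ is thus $1$-low for $f$ and lies outside $B(x^*,K_1\rho)$. Hence $|x'-x^*|>r/4$. As $f'(x^*)\le\min f'+2u$, the landscape $f'$ satisfies $G(r/4)\le Au$.

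Run the search on $f'$ with the same seed. Let $\tilde x$ be its first iterate that is $A$-low for $f'$. We claim that $\tilde x$ is reached by time $t$ and that

$$|\tilde x-x^*|\le K_2\rho.\tag{9}$$

The two runs evaluate the same points up to and including the first one in $S\cap B(x^*,\rho')$. This point is evaluated at a time $i_0\le T\le t$, and it is $A$-low for $f'$. If it is $\tilde x$, then (9) holds. Otherwise $\tilde x$ is an iterate of the run on $f$ before time $i_0$, and it is $(A+1)$-low for $f$. That run comes within $\varepsilon$ of $x^*$ at the later time $T\le t$, so Lemma 5 gives (9).

The point $\tilde x$ is determined by $f'$ and the seed. By (9), any outcome therefore belongs to at most $CK_2^N$ of the sets $F_z+h_z$.

Moreover, $|\tilde x-x'|>r/8$. Apply Lemma 5 to $f'$, with radius $r/4$ and a further constant $K_\eta$. Unless $E(r/4,A,K_\eta)$ occurs for $f'$, all iterates from $\tilde x$ up to time $t$ have their distance from $x'$ in $(r/16,K_\eta r)$. The earlier iterates are not $A$-low, so by Item 3 they are not within $\varepsilon$ of $x'$ either. Summing (8) over $z$ gives

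$$\sum_z\mathrm P(F_z)\le C_\eta\Big(\mathrm P(E(r/4,A,K_\eta))+\mathrm P\{T>t,\ r/16<|x^{[t]}-x^*|<K_\eta r\}\Big).$$

Here $C_\eta:=CK_2^Ne^{2A_0+C}$ does not depend on $K_\eta$. By Lemma 5 we can choose $K_\eta$, and then $c_\eta$, so that the first term contributes at most $\eta\delta/4$. ∎

It remains to show that traps exist. Fix $\delta\in(0,1)$. Let $I$ be a finite set of radii in $(0,1/8]$, any two of which differ by a factor of more than $16\cdot2^{1/H}$. Let $M$ be the number of $r\in I$ with $G(r)\le\delta r^H$.

**Lemma 7.** *For $r\in I$, $A\ge1$ and $n\ge0$,*
$$\delta\,\big(\mathrm P\{M\le n\}-C\delta-Ce^{-A}\big)\le C_A\,\mathrm P\{M\le n+1,\ r\text{ is a trap}\}.$$

*Proof.* Let $F$ be the event that $M\le n$, $r$ is not a trap, and $\Xi^\psi_{4r}\le A$. The bracket on the left is at most $\mathrm P(F)$.

On $F\cap\{z_{4r}=z\}$ let $h:=\psi_{z,4r}$. Its support lies at distances between $r$ and $16r$ from $x^*$. Put

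$$J(\tau):=\min_{S\cap\operatorname{supp}h}(f-\tau h)-f^* .$$

Then $J$ is $(4r)^H$-Lipschitz and $J(0)>\delta r^H$. Also $J(A)\le0$, because $S$ contains a point at distance $4r$ from $x^*$. Hence the $\tau\in[0,A]$ with $\delta r^H/2\le J(\tau)\le\delta r^H$ have measure at least $\delta/8$.

For these $\tau$, the landscape $f-\tau h$ has the same minimizer, and $r$ is a trap. No other trap is created. For larger radii in $I$ the changed points are too close to $x^*$, and for smaller radii they are too high.

The density factor in (1) for the shift $-\tau h$ is at least $e^{-CA^2}$. Apply (1) for each $z$ and $\tau$, sum over $z$, and integrate over $\tau$. ∎

**Theorem 8.** *Consider a rugged landscape, with $N,H,\Gamma,\Lambda$ and $p\in(0,1)$ fixed and $\varepsilon$ sufficiently small.*

*(a) Every $\Lambda$-spread elitist search has $\mathrm P\{T>t\}\ge c\,t^{-H/N}$ for $1\le t\le c\,\varepsilon^{-N}$. In particular, $\mathrm E[T]=\Omega(\varepsilon^{-(N-H)})$.*

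*(b) Every such search has $\mathrm P\{T\le c_pL^{N/H}\}\le p$.*

*(c) Some elitist search with isotropic Gaussian steps, using $H$ and differences of $f$-values, has $T\le C_pL^{N/H}(\ln L)^{1+N/H}$ with probability at least $1-p$.*

*Proof.* (a) Take $I=\{1/8\}$, $n=1$ and $A$ large in Lemma 7. For small $\delta$, the radius $r=1/8$ is then a trap with probability at least $c_0\delta$, for some $c_0>0$. Apply Lemma 6 with $\eta:=c_0/2$ and with $\rho$ defined by $t=c_\eta(r/\rho)^N$, decreasing $c_\eta$ so that $\delta$ is small. The condition $\varepsilon\le c_\eta\rho$ holds for $t\le c\,\varepsilon^{-N}$. We obtain

$$c_0\delta\le c_0\delta/2+(1+C_\eta)\,\mathrm P\{T>t\},\qquad\delta=(c_\eta/t)^{H/N}.$$

(b) Choose $I\subset[\sqrt\varepsilon,1/8]$ with $|I|=\Theta(L)$, and put $\delta:=\kappa/|I|$ for a large constant $\kappa$. Summing Lemma 7 over $I$ gives

$$\mathrm P\{M\le n\}\le C\delta+Ce^{-A}+C_A(n+1)/\kappa .$$

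So there is a $\zeta=\zeta(p)>0$ such that $\mathrm P\{M\le\zeta\kappa\}\le p/3$ for every large $\kappa$, once $\varepsilon$ is small.

Put $\eta:=\zeta p/3$ and $t:=\lfloor c_\eta\delta^{-N/H}\rfloor$, and sum Lemma 6 over $I$. The value $|x^{[t]}-x^*|$ lies in a bounded number of the intervals $(r/16,K_\eta r)$. Hence

$$\zeta\kappa\,\big(\mathrm P\{T\le t\}-p/3\big)\le\mathrm E\big[M\,\mathbb 1_{\{T\le t\}}\big]\le\eta\kappa+C'_\eta .$$

For large $\kappa$ this gives $\mathrm P\{T\le t\}\le p$, where $t=\Theta(L^{N/H})$.

(c) Put $A:=2\ln L$ and $n:=\lceil2\log_2(1/\varepsilon)\rceil$. By Proposition 1, with probability $1-o(1)$ we have $\omega(r_k)\le Ar_k^H$ for all $k\le n$. Assume this event.

The control maintains balls $B_k\ni x^*$, starting with $B_0:=B(x^{[0]},r_0)$. In stage $k=1,\dots,n$, the standard deviation is the radius of $B_{k-1}$ plus the distance from the current point to its center. The stage ends when every dyadic subcube of $S$ of side $2^{-k}$ that meets $B_{k-1}$ contains a sample.

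The current point $x$ then satisfies $f(x)\le f^*+Ar_k^H$. Let $B_k$ be the smallest ball centered at $x$ that contains $B(y,r_k)$ for every sample $y$ with $f(y)\le f(x)+Ar_k^H$. This ball contains $x^*$.

Let $R_k$ be the largest distance from $x^*$ in the set $\{f\le f^*+2Ar_k^H\}$, and put $V_k:=1+R_k/r_k$. In stage $k+1$ the standard deviation is at most $4V_kr_k$. By the coupon collector bound, given $f$, the stage takes $O(V_k^N\ln(2V_k))$ expected steps.

Lemma 2(b) gives $\mathrm P\{V_k>v\}\le CAv^{-H}$, and $R_n\le\varepsilon$ with probability $1-o(1)$. So with probability at least $1-p/3$, all $V_k$ are at most $v_0:=(C_pAL)^{1/H}$. Finally,

$$\sum_{k<n}\mathrm E\big[V_k^N\mathbb 1_{\{V_k\le v_0\}}\big]\le CLA\,v_0^{N-H}=O(v_0^N),$$

and Markov's inequality completes the proof. ∎

The expectation in (a) is driven by rare landscapes, and the control in (c) is far from those used in practice. We now turn to the classical one.

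The *success rule* with constants $\alpha\ge1>\beta>0$ is the elitist search with displacements distributed as $\mathcal N(0,\sigma^2\mathrm{Id})$, where $\sigma$ is multiplied by $\alpha$ after an acceptance and by $\beta$ otherwise. The 1/5-rule has $\alpha\beta^4=1$. Constants may now depend on $\alpha$ and $\beta$.

Let $v(x):=\mathrm{vol}\{y\in S:f(y)\le f(x)\}$. Since $\mathrm P\{f(x)=f(y)\}=0$ for distinct $x,y\in S$, Fubini's theorem shows that almost surely all level sets of $f$ in $S$ have volume zero. Fix such an $f$.

**Lemma 9.** *Start the success rule at $x$ with $v(x)\le Kd^N$ and with any $\sigma$. The probability that a displacement of length at least $d$ ever produces a sample in a given ball of radius $\rho$ is at most $C_K(\rho/d)^N$.*

*Proof.* Consider one step, with success probability $p$. The sampling density is at most $\sigma^{-N}$, and $v$ maps Lebesgue measure on $S$ to the uniform distribution on $[0,1]$. So $v$ decreases by more than $w$ with probability at least $p-w\sigma^{-N}$. Its expected decrease is thus at least $p^2\sigma^N/2$.

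Let $\Psi:=\sigma^N+\kappa v$ with $\kappa:=\alpha^{2N}/(1-\beta^N)$. The expected change of $\Psi$ is at most

$$\sigma^N\big(p\alpha^N-(1-\beta^N)-\kappa p^2/2\big)\le-(1-\beta^N)\,\sigma^N/2 .$$

Put $V:=\max\{1,\kappa K\}\,d^N$, so that $\kappa v\le V$ throughout the run. By concavity, the expected change of $\Psi/(\Psi+V)\in[0,1]$ is at most $-c\,\sigma^NV/(\sigma^N+V)^2$. Therefore, with $\sigma_i$ the step size in iteration $i$,

$$\mathrm E\sum_i\frac{\sigma_i^NV}{(\sigma_i^N+V)^2}\le C .$$

At distance at least $d$, the sampling density is at most

$$\sigma^{-N}e^{-d^2/(2\sigma^2)}\le C_K\,d^{-N}\frac{\sigma^NV}{(\sigma^N+V)^2}.$$

Multiply by the volume of the ball and sum over the steps. ∎

**Theorem 10.** *Consider a rugged landscape, with $N,H,\Gamma,\alpha,\beta$ fixed. Run the success rule repeatedly from independent uniform points of $S$, with arbitrary initial step sizes. For every $p\in(0,1)$ there is a $c>0$ such that, for small $\varepsilon$, with probability at least $1-p$ none of the first $\varepsilon^{-c}$ runs comes within $\varepsilon$ of $x^*$. This holds even if every run is continued forever.*

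*Proof.* Use Proposition 1 and Lemma 2(b) to choose $A$ and then $K>4$ such that, for every $r$, each of the conditions

$$\omega(4r)\le Ar^H,\qquad G(Kr)>Ar^H\tag{10}$$

fails with probability at most $p/16$. Let $\vartheta\le1/4$ be a small constant depending on $K$. Say there is a *wall* at $r\le1/8$ if, for $y\in S$ at distance $d$ from $x^*$,

$$f(y)\le f^*+Ar^H\ \text{ if } r\le d\le4r,\qquad f(y)>f^*+Ar^H\ \text{ if } \vartheta r\le d\le r/2\ \text{ or }\ d\ge Kr .$$

*Each wall stops a constant fraction of the runs.* Fix $f$ with a wall at $r$. Let $\pi$ be the probability that a run ever evaluates a point of $S\cap B(x^*,4r)$.

Let $x\in S$ be at distance at least $4r$ from $x^*$. The homothety with center $x$ and ratio $1-2r/|x-x^*|\ge1/2$ maps $S\cap B(x^*,r)$ into the ring $S\cap\{r\le|y-x^*|\le4r\}$. It does not decrease a Gaussian density centered at $x$, nor the uniform density on $S$.

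So at every step up to the first visit of $S\cap B(x^*,4r)$, including the initialization, the ring is at least $2^{-N}$ times as likely as $S\cap B(x^*,r)$. Hence with probability at least $2^{-N-1}\pi$, the first visit occurs and lies in the ring.

After such a visit, the current point has value at most $f^*+Ar^H$ and distance at least $r$ from $x^*$. Its sublevel set lies in $B(x^*,Kr)$. To reach $S\cap B(x^*,\vartheta r)$, the run now needs a displacement of length at least $r/4$. By Lemma 9 this has probability at most $1/2$ if $\vartheta$ is small enough. So the run evaluates a point of $S\cap B(x^*,\vartheta r)$ with probability at most $(1-2^{-N-2})\,\pi$.

Let $I$ be a geometric sequence of $\Theta(L)$ radii in $[\sqrt\varepsilon,1/8]$, with a constant ratio $\xi<\vartheta/10$ to be fixed below. Let $M$ now denote the number of walls in $I$. Iterating the bound shows that, given $f$, a run succeeds with probability at most $(1-2^{-N-2})^M$.

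*There are many walls.* Let $\varphi\ge0$ be smooth, equal to $(A+1)\vartheta^{-H}$ on $\{0.9\le|y|\le0.6/\vartheta\}$, and supported in $\{1/2\le|y|\le0.9/\vartheta\}$. Choose $A'$ large and $\xi$ small such that, for every $r$, each of the conditions

$$\Xi^\varphi_{\vartheta r}\le A',\qquad G(0.4\,\vartheta r)>A(\xi r)^H\tag{11}$$

fails with probability at most $p/16$.

Suppose (10) and (11) hold for some $r\in I$, and add $\varphi_{z,\vartheta r}$ with $z=z_{\vartheta r}$. This preserves the minimizer and produces a wall at $r$. It raises $f$ only at distances between $0.4\,\vartheta r$ and $r$ from $x^*$. So the wall conditions at larger radii of $I$ are unaffected. By (11), so are those at smaller radii. Applying (1) and summing over $z$, we obtain

$$\mathrm P\{M\le n\}-p/4\le C_p\,\mathrm P\{M\le n+1,\ \text{wall at }r\}.$$

Summing over $r\in I$ gives $\mathrm P\{M\le n\}\le p/4+C_p(n+1)/|I|$. Thus $M\ge c_pL$ with probability at least $1-p/2$.

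On such a landscape each run succeeds with probability at most $\varepsilon^{2c}$, for some $c=c(p)>0$. A union bound over $\varepsilon^{-c}$ runs completes the proof. ∎

## 6 Discussion and Conclusion

On SPHERE, giving up step-size control costs ORDS a logarithmic factor. On rugged landscapes the comparison is reversed. The 1/5-rule with restarts needs a number of runs exponential in $L$, while an oblivious method keeps the $O(L^2)$ bound known for SPHERE. In this sense the hypothesis of [1] is correct.

The mechanism needs more than long steps, however. Among $L$ scales there is typically one on which two wells differ in depth by a relative amount of about $1/L$. A search that samples only around its best point must then hit a target of relative volume about $L^{-N/H}$. A dive reaches the bottom of the other well in $O(\ln L)$ generations. Its occasional blind moves carry it past the few scales on which greedy selection would be misled.

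The results have three limitations. First, the dimension is fixed, and we make no claim that the constants for rugged landscapes are polynomial in $N$. Second, ODS does not certify that it has found the optimum. Third, the lower bounds do not cover non-elitist strategies, parent populations, steps of a prescribed exact length, or covariance matrices of unbounded condition number. Whether Theorem 10 extends to the CMA-ES with a fixed population size remains open.
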